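# On the Capacity of an Oversampled Photon-counting Receiver with Dead Time and Background Radiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate the capacity of the peak-limited Poisson channel when the receiver has a paralyzable dead time $\tau$ and takes noiseless binary samples at intervals $T_s\le\tau$, continuous observation included. For $T_s<\tau$ this channel has hidden memory. We determine its capacity within a universal constant factor for every peak power $A$, every background intensity $\Lambda_0$ and every such $T_s$. We then introduce an explicit timing resolution $R$, of order $\min\{A\tau,\tau/T_s\}$. For each fixed $\Lambda_0\tau$, as $R\to\infty$, we prove that the capacity is
$$2e^{-\Lambda_0\tau}\,(\ln R-\ln\ln R+\chi)+o(1)$$
nats per dead time. The constant $\chi$ is the limit of explicit convex programs, and equals $-\ln2$ without background. A receiver that records only rising edges, which for $T_s=0$ is the classical paralyzable counter, obeys the same law with half the pre-log and a different constant. Finally, for the sample-based receiver with $0<T_s\le\tau$, feedback multiplies the pre-log by exactly $(\Lambda_0\tau/2)\coth(\Lambda_0\tau/2)$. The gain from feedback, which is absent for a perfect photon counter, can therefore be arbitrarily large.

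**Key Words:** Optical wireless communications, Poisson channel, capacity, dead time, oversampling, feedback.

## I. Introduction

Weak optical signals, such as those of ultraviolet scattering links [1], are usually received by counting photons. A perfect counter gives the continuous Poisson channel. Its capacity was found by Kabanov [2], Davis [3] and Wyner [4]. It grows linearly at large peak power and is not increased by feedback.

A practical counter turns each photon into a pulse of width $\tau$, and overlapping pulses merge. The statistics of this paralyzable dead time are classical [5], and detection with sampled pulses is studied in [6], [7]. Jiang, Gong, Wang and Xu [8] obtained the capacity of the sample-based receiver for $T_s\ge\tau$, and extended it to multiple access in [9]. In that range the channel is memoryless, and its capacity saturates at large peak power. Wang [10] analyzed a non-extending dead time in discrete time, mainly at low power, and Thomas and Eckford [11] analyzed a receptor channel with a blocked state. In both models the past output reveals the state of the detector. Recent work on dead time addresses estimation limits [12] and counting models for detector arrays [13].

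To our knowledge, the capacity for $T_s<\tau$ has not been characterized in the literature. This is the range that shows whether the saturation in [8] is caused by the detector or by the sampler. It is harder because unobserved photons extend the dead time, so neither terminal knows the state, and because one background photon can join two signal pulses.

In this work we obtain three results for $T_s\le\tau$, neglecting thermal and shot noise as in [8].

1. For all parameters, we determine the capacity within a universal factor, and also within a universal additive gap per dead time.
2. For every fixed background, we determine the capacity up to a vanishing error as the timing resolution grows. The saturation is caused by the sampler, while the detector imposes a logarithmic law with pre-log $2e^{-\Lambda_0\tau}$. Discarding the falling edges halves the pre-log.
3. For the sample-based receiver with $T_s>0$ and fixed background, we determine the pre-log with feedback. It is strictly larger whenever $\Lambda_0>0$.

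We do not obtain an exact formula at finite resolution. With background, the constant term in the second result is given by a variational formula and explicit bounds.

The proofs view the channel as a timing channel whose edges are erased by the background. They draw on the counting of runlength-limited sequences [14], used for Poisson inputs in [15], on timing channels with exponential noise [16], and on converse bounds by test output distributions [17]. Entropies of randomly erased sequences appear in [18].

Section II gives the model. Section III presents the bounds for arbitrary parameters, Section IV the asymptotic capacity, and Section V the capacity with feedback. Section VI contains numerical values and Section VII concludes. The proofs are in the appendices.

## II. System Model

### A. Signal Model

Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy and $h_b$ for the binary entropy function.

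The transmitter chooses an intensity $0\le\Lambda(t)\le A$, which generates a Poisson process of signal photons. The background is an independent Poisson process $D$ of rate $\Lambda_0$. The detector output $Z(t)$ is $1$ if some photon arrives in $(t-\tau,t]$, and $0$ otherwise. The samples are $Z_i=Z(iT_s)$. We consider two receivers, indexed by the number $d$ of edges they record per pulse.

- The *sample-based receiver* ($d=2$) observes all $Z_i$, as in [8].
- The *rising-edge receiver* ($d=1$) observes the indices $i$ with $(Z_{i-1},Z_i)=(0,1)$, as in [6].

For $T_s=0$ they observe, respectively, the waveform $Z(t)$ and the times of its rising edges. The observation is denoted by $Z^{(d)}$. From now on time is measured in units of $\tau$, and
$$a=A\tau>0,\qquad b=\Lambda_0\tau\ge0,\qquad \delta=T_s/\tau\in[0,1],\qquad p=e^{-b}.$$

### B. The Capacity

Let $I_T$ be the supremum of $I(\Lambda;Z^{(d)})$ over inputs supported on $(0,T]$, with the output observed on $[0,T]$. The capacity $C_d$ is defined by $\tau C_d=\lim_{T\to\infty}I_T/T$.

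Suppose that time is divided into frames whose lengths are multiples of $\delta$, and that the receiver keeps only samples determined by the photons of a single frame. The frames are then independent uses of a memoryless channel, so the mutual information of a frame divided by its length is achievable. With Fano's inequality, this shows that the limit exists, is the operational capacity, and satisfies
$$I_T\le(T+2)\,\tau C_d.\tag{1}$$

**Lemma 1.** For fixed $a$ and $b$, the capacity at $\delta=0$ is the limit of the capacity as $\delta\to0$.

*Proof:* See Appendix A-A.

We may therefore assume $\delta>0$ in all proofs.

### C. The Timing Resolution

Define
$$q=1-e^{-a\delta},\qquad \eta=\frac{h_b(q)}{q},\qquad R=\frac{e^{-\eta}}{\delta},\tag{2}$$
with the limiting value $R=a/e$ at $\delta=0$. Here $\eta$ is the entropy of the geometric number of sampling intervals needed to receive a photon at peak power. The factor $e^{-\eta}$ also appears in the optimal duty cycle of [8]. Since $q/e\le e^{-\eta}\le q$, we have
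$$\tfrac15\min\{a,1/\delta\}\le R\le\min\{a,1/\delta\},\qquad q\le eR\delta.\tag{3}$$
Let $W>0$ solve $We^W=R$. Then $W=\ln R-\ln\ln R+o(1)$ as $R\to\infty$.

### D. Edges and Gaps

Let $U_i$ and $V_i$ be the samples that the signal alone and the background alone would produce, so that $Z_i=\max\{U_i,V_i\}$.

The sequence $U$ has a *rising edge* at $i$ if $(U_{i-1},U_i)=(0,1)$, and a *falling edge* if $(U_{i-1},U_i)=(1,0)$. The *slot* of a rising edge is $((i-1)\delta,i\delta]$. The slot of a falling edge is this interval moved back by one unit. The slot of an edge contains a signal photon. Two edges of the same kind are more than one unit apart, and the same is true for $Z$. When $d=1$, "edge" means rising edge in all counts and lists below.

An edge at $i$ is *visible* if $V_{i-1}=V_i=0$. Whatever $U$ is, this has probability $p_\delta=pe^{-b\delta}$. A visible falling edge is *linked* if its slot meets the slot of a visible rising edge. That rising edge then starts the same run of ones, and it determines $i$ up to two values. All other visible edges are *counted*.

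A *gap* is a run of zeros of $U$ with a one on each side. If the $k$-th gap has edges at $f$ and $r$, then $(f\delta-1,(r-1)\delta]$ contains no signal photon. These intervals are disjoint, lie in $[0,T]$, and have length at least one. We call
$$f\delta-k\qquad\text{and}\qquad(r-1)\delta-k$$
the *reduced positions* of the two edges. They belong to $\delta\mathbb Z-k$. If there are $K$ gaps, the reduced positions form a nondecreasing sequence in $[0,T-K]$.

## III. The Bounds on Capacity for Arbitrary Parameters

### A. Upper Bound on Mutual Information

Let $G$ be the list of visible edges and $N$ the number of counted edges. Let $B$ list the values of $U$ at the last sample of each run of zeros of $V$.

**Lemma 2.** For every input distribution,
$$I(\Lambda;Z^{(d)})\le H(G|D)-\eta\,\mathbb EN+H(B|D).\tag{4}$$

*Proof:* See Appendix A-B.

Lemma 2 says that every counted edge carries at least $\eta$ nats of noise, whatever the waveform. What remains is a counting problem.

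### B. Signaling by Edges

A *pulse* consists of $\ell$ consecutive slots at peak power. To request a falling edge with reduced position $x$ in gap $k$, the transmitter sends a pulse ending at $x+k-1$. To request a rising edge, it sends a pulse starting at $x+k$. The light is off between the two.

If the pulse contains a photon, the edge appears at $y=x-\zeta\delta$ or $y=x+\zeta\delta$, respectively. Here $\zeta$ is the number of empty slots at the end of the pulse facing the gap. Given that the pulse contains a photon, $\zeta$ is independent of $x$ and is geometric, truncated to $\{0,\dots,\ell-1\}$. Truncation lowers the mean, so
$$H(\zeta)\le\mathbb E\big[-\ln\big(q(1-q)^\zeta\big)\big]\le\eta.\tag{5}$$

### C. Additive and Multiplicative Bounds

**Theorem 1.** For $d\in\{1,2\}$ and all $a>0$, $b\ge0$, $0\le\delta\le1$,
$$|\tau C_d-dpW|\le4dp(1+b).\tag{6}$$

*Proof:* See Appendix A-C.

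Since $p(1+b)\le1$, the gap is at most $4d$ nats per dead time. The next result is informative also when the capacity is small.

**Theorem 2.** Let $\bar a=\min\{a,1\}$, $\bar b=\min\{b,1\}$ and
$$\Phi=e^{-b}\,\frac{\bar a^2}{\bar a+\bar b}\,\Big(1+\min\{b,1/\delta\}+W\Big).$$
There is an absolute constant $c>0$ such that, for all $a>0$, $b\ge0$ and $0\le\delta\le1$,
$$c\,\Phi\le\tau C_1\le\tau C_2\le16\,\Phi.\tag{7}$$

*Proof:* See Appendix A-D.

**Table I.** The capacity per dead time, up to absolute constant factors.

| | $b\le1$ | $b>1$ |
|---|---|---|
| $a\le1$ | $a^2/(a+b)$ | $a^2e^{-b}\min\{b,1/\delta\}$ |
| $a>1$ | $1+\ln\min\{a,1/\delta\}$ | $e^{-b}\big(\min\{b,1/\delta\}+\ln\min\{a,1/\delta\}\big)$ |

Theorem 2 identifies two separate gains over sampling at $T_s=\tau$. At large peak power, oversampling resolves the edges, and the gain is logarithmic. Under strong background, it catches the brief recoveries of the detector. That gain is a factor of order $\min\{b,1/\delta\}$, and it is present even at arbitrarily low power.

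## IV. Asymptotic Capacity for High Timing Resolution

### A. The Capacity up to a Vanishing Error

For $s\subseteq\{1,\dots,n\}$, let $P_p(s)=p^{|s|}(1-p)^{n-|s|}$. Let $\xi$ be a random vector with a density on
$$0\le\xi_1\le\dots\le\xi_{dn}\le1.$$
Divide its coordinates into $n$ consecutive groups of size $d$, and let $\xi_s$ consist of the groups in $s$. Define
$$\Delta_n=\inf_\xi\Big\{-\sum_sP_p(s)\,h(\xi_s)\Big\},\qquad \chi_{d,n}=\ln n-1-\frac{\Delta_n}{dpn},\tag{8}$$
where $h(\xi_\emptyset)=0$. This is a convex program in the density of $\xi$. Every $h(\xi_s)$ is nonpositive, and the uniform density shows that $\Delta_n$ is finite.

**Theorem 3.** Fix $b\ge0$ and $d\in\{1,2\}$. The limit $\chi_d(b)=\lim_{n\to\infty}\chi_{d,n}$ exists. As $R\to\infty$, uniformly over all $a>0$ and $0\le\delta\le1$,
$$\tau C_d=d\,e^{-b}\big(\ln R-\ln\ln R+\chi_d(b)\big)+o(1).\tag{9}$$
Moreover $0\le\chi_d(b)-\chi_{d,n}\le c_b(\ln n)/n$ for $n\ge2$, where $c_b$ depends only on $b$.

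The proof has two steps, in which $b$ and $n\ge2$ are fixed and $R\to\infty$.

**Step 1** is the converse.

**Proposition 1.** $\tau C_d\le dp\big(W+\chi_{d,n}+c_b(\ln n)/n\big)+o(1)$.

*Proof:* See Appendix B-B.

**Step 2** is a matching construction, which sends $n$ gaps in a frame only slightly longer than $n$.

**Proposition 2.** $\tau C_d\ge dp(W+\chi_{d,n})-o(1)$.

*Proof:* See Appendix B-C.

By the two propositions, every limit point of $\tau C_d/(dp)-W$ lies in $[\chi_{d,n},\ \chi_{d,n}+c_b(\ln n)/n]$ for every $n\ge2$. Letting $n\to\infty$ proves Theorem 3.

### B. The Constant Term

Let $J$ be geometric, with $\mathbb P(J=j)=p(1-p)^{j-1}$ for $j\ge1$. Let $h_k=k+\ln\Gamma(k)+(1-k)\psi(k)$ be the differential entropy of a sum of $k$ independent unit exponentials, where $\psi$ is the digamma function.

**Theorem 4.** For every $b\ge0$,
$$\mathbb Eh_J-1\le\chi_1(b)\le\mathbb E\ln J,\tag{10}$$
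$$\tfrac12(\mathbb Eh_{2J-1}-1)-\ln2\le\chi_2(b)\le\tfrac12\max_{0<u<1}\mathbb E\ln\big(u(J-u)\big).\tag{11}$$
In particular, $\chi_1(0)=0$ and $\chi_2(0)=-\ln2$.

*Proof:* See Appendix B-D.

For example, with continuous observation and $A\tau\to\infty$, the sample-based receiver without background has capacity
$$\tau C_2=2\big(\ln A\tau-\ln\ln A\tau-1-\ln2\big)+o(1).$$

## V. Capacity with Feedback

Let $d=2$ and $0<\delta\le1$. Allow the waveform on $(i\delta,(i+1)\delta]$ to depend on the message and on $Z_0,\dots,Z_i$. Denote the operational capacity by $C_{\rm FB}$, and put
$$\beta=e^{-b}\,b\coth(b/2)=\frac{bp(1+p)}{1-p},$$
with $\beta=2$ at $b=0$.

**Theorem 5.** For fixed $b\ge0$, as $R\to\infty$, uniformly over $a>0$ and $0<\delta\le1$,
$$\tau C_{\rm FB}=\beta\ln R+O(\ln\ln R).\tag{12}$$
Consequently $C_{\rm FB}/C_2\to(b/2)\coth(b/2)$.

*Proof:* See Appendix C.

The limiting ratio exceeds one for every $b>0$ and is unbounded in $b$. Without feedback, one background photon destroys both edges of a gap. With feedback, the transmitter waits for the detector to recover and still uses the rising edge. The converse shows that sending further pulses during the wait cannot improve the pre-log.

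## VI. Numerical Results

Table II evaluates the series in Theorem 4, rounded outward. For the listed backgrounds, the resulting uncertainty in the constant term of (9) is at most $0.13$ nats per dead time.

**Table II.** Bounds on the constant term.

| $e^{-\Lambda_0\tau}$ | $\chi_1$ | $\chi_2$ |
|---|---|---|
| $1$ | $0$ | $-\ln2$ |
| $0.99$ | $[0.005,\ 0.007]$ | $[-0.689,\ -0.687]$ |
| $0.9$ | $[0.060,\ 0.074]$ | $[-0.650,\ -0.634]$ |
| $0.5$ | $[0.391,\ 0.508]$ | $[-0.425,\ -0.296]$ |

Theorem 3 also gives a rule for the sampling rate. Keep $AT_s$ and $b$ fixed and let $A\tau\to\infty$. The loss relative to continuous observation tends to $dp\,(\ln AT_s+\eta-1)$ nats per dead time. The expression in parentheses equals $0.010$, $0.041$, $0.152$ and $0.650$ for $AT_s=0.5$, $1$, $2$ and $5$. In this regime, one sample per mean photon interarrival time at peak power is nearly lossless.

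## VII. Conclusion

For a paralyzable photon-counting receiver with noiseless binary samples and $T_s\le\tau$, we have determined the capacity within a universal factor for all parameters. For fixed background and growing timing resolution, we have determined it up to a vanishing error, and we have found the pre-log of the sample-based receiver with feedback when $T_s>0$. A closed form for $\chi_d(b)$ with $b>0$, and the effect of electrical noise, remain open.

## Appendix A. Proofs of the Bounds for Arbitrary Parameters

In the converse proofs $T$ is a multiple of $\delta$. Terms written $O(\ln T)$ may depend on all parameters other than $T$ and the input.

### A. Proof of Lemma 1

Fix $T$ and an input distribution. As $\delta\to0$, the edge times of the sampled output converge almost surely to those of the waveform. Lower semicontinuity of mutual information and (1) bound $I_T$ at $\delta=0$ by $(T+2)\liminf_{\delta\to0}\tau C_d$. Dividing by $T$ gives one inequality.

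For $d=2$ the reverse inequality is data processing. For $d=1$, estimate the sampled rising-edge indicator at $i$ by whether the waveform rises in $((i-1)\delta,i\delta]$. An error requires one photon in this interval and another in its translate by $-1$. Its probability is at most $(a+b)^2\delta^2$. Thus, for small $\delta$, sampling increases $I_T/T$ by at most $\delta^{-1}h_b((a+b)^2\delta^2)$, which tends to zero. ∎

### B. Proof of Lemma 2

The triple $(D,G,B)$ determines $Z^{(d)}$. For $d=2$, on each run of zeros of $V$, the edges and the last value determine $U$. For $d=1$, a rising edge of $Z$ is either a visible rising edge of $U$, or follows the last sample of such a run when $U=0$ at that sample. Since $D$ is independent of $\Lambda$,
$$I(\Lambda;Z^{(d)})\le H(G|D)-H(G|\Lambda,D)+H(B|D).$$
It remains to show that $H(G|\Lambda,D)\ge\eta\,\mathbb EN$.

Fix $\Lambda$ and $D$, and consider the indices with $V_{i-1}=V_i=0$. Reveal their rising-edge indicators in increasing order. Then, if $d=2$, reveal their falling-edge indicators in decreasing order. Concavity gives $h_b(x)\ge\eta x$ for $x\le q$. By the chain rule, it suffices to show that each counted edge has conditional probability at most $q$ when it is revealed.

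For a rising edge this is immediate, because the earlier indicators do not depend on the photons in its slot.

Consider a possible falling edge at $i$, with slot $\Sigma$, and let $\mathcal H$ be the history revealed before it. This history determines whether the edge would be linked. Suppose that it would not. Take a photon configuration in $\mathcal H$ that has this edge, and delete the signal photons in $\Sigma$. The resulting configuration is still in $\mathcal H$, for three reasons.

- The samples $U_j$ with $j\ge i$ do not change, so neither do the edges after $i$.
- No visible rising edge is destroyed, because none has a slot meeting $\Sigma$.
- No rising edge at $j\le i$ is created. Its slot would contain a surviving photon later than a deleted one. That photon would lie in $(i\delta-1,i\delta]$, contradicting $U_i=0$.

Let $\rho$ be the probability that the configuration with $\Sigma$ emptied belongs to $\mathcal H$. The photons inside and outside $\Sigma$ are independent, so
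$$\mathbb P(\mathcal H,\text{ edge at }i)\le q\rho,\qquad \mathbb P(\mathcal H,\text{ no falling edge at }i)\ge(1-q)\rho.$$
The conditional probability of the edge is therefore at most $q$. ∎

### C. Proof of Theorem 1

**Converse part.** Put $\nu=dp(W+2b+5/2)$ and $w=1+R/\nu$. We bound $H(G|D)$ by the expected code length under a test distribution.

First describe $K$ and the at most two edges that belong to no gap, at cost $O(\ln T)$. Then label each of the remaining $dK$ edges, with the following test probabilities:

- $1-p_\delta$ for an edge that is not visible;
- $p_\delta/(w+2)$ for each of the two positions of a linked edge;
- $p_\delta w/(w+2)$ for a counted edge.

For a counted edge, number its possible reduced positions $j=0,1,\dots$, starting from the reduced position of the previous counted edge, or from $0$ if there is none. Give $j$ the probability $(1-e^{-\nu\delta})e^{-\nu\delta j}$. The values $j\delta$ sum to at most $T-K$.

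By (3) and $1/(1-e^{-x})\le1+1/x$, we have $e^{-\eta}/(1-e^{-\nu\delta})\le R\delta+R/\nu\le w$. Each edge is visible with probability $p_\delta$ given $U$. Hence
$$H(G|D)-\eta\,\mathbb EN\le\mathbb E\Big[dK\big(h_b(p_\delta)+p\ln(w+2)\big)+\nu(T-K)\Big]+O(\ln T).$$

For $x\le p$ we have $h_b(x)\le x(1-\ln x)\le p(1+b)$. Also $R/\nu\le e^{W+b}$, so $\ln(w+2)\le W+b+\ln4$. The coefficient of $K$ in the first term is thus at most $\nu$, and the expectation is at most $\nu T$.

Finally, $\mathbb P(V_{i-1}=0,V_i=1)\le pb\delta$, so $H(B|D)\le(pbT+1)\ln2$. Lemma 2 gives $\tau C_d\le dp(W+3b+3)$.

**Achievability part.** We may assume $W\ge4$. By (3), $\delta\le e^{-W}/W$. Put $M=\lceil1/(W\delta)\rceil$ and $\ell=\lceil e^{-W}/\delta\rceil$.

Take the first $2M$ points of $\delta\mathbb Z-1$ that are at least $\ell\delta$. Request one gap, with $x_1$ uniform on the first $M$ points and $x_2$ independently uniform on the other $M$. The frame has length at most
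$$1+2(M+\ell)\delta\le1+2.25/W.$$
The retained samples span less than one unit, so they contain at most one edge of each kind.

Let $\theta_i$ indicate that pulse $i$ contains a photon and that its edge is visible. It is independent of $x_i$. Since $a\ell\delta\ge W$, its mean $\pi$ satisfies $p(1-b\delta-e^{-W})\le\pi\le p$. Given $\theta_i=1$, the receiver knows the position of the edge, and $\zeta_i$ keeps its truncated geometric law. By (5) and $\ln M-\eta\ge W$,
$$I(x_i;Z^{(d)})\ge\pi(\ln M-\eta)-h_b(\pi)\ge p\,(W-1.08-1.02b).$$
This holds for $i=2$, and also for $i=1$ when $d=2$. The $x_i$ are independent, so these bounds add. Dividing by the frame length gives $\tau C_d\ge dp(W-3.33-1.02b)$. ∎

### D. Proof of Theorem 2

The inequality $C_1\le C_2$ is data processing.

**Converse part.** Perfect observation of a fixed set $\Omega$, with background $b$, carries at most $|\Omega|\,a^2/(a+b)$ nats. To see this, use the Poisson process of rate $\lambda_*=a+b$ as test output, together with
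$$\lambda\ln(\lambda/\lambda_*)-\lambda+\lambda_*\le(\lambda-\lambda_*)^2/\lambda_*.$$
This gives $\tau C_2\le e\Phi$ when $a\le1$ and $b\le1$.

If $a\le1<b$, split $D$ into independent processes $D'$ and $D''$ of rates $b-1$ and $1$. Let $\Omega$ be the union of the windows $(i\delta-1,i\delta]$ that contain no point of $D'$. Reveal $D'$ and all photons in $\Omega$, which determine the output. The expected fraction of time in $\Omega$ is asymptotically at most $ep/\delta$, by the union bound. It is also at most $epb$, the probability that a point lies in a spacing of $D'$ of length at least one. Thus
$$\tau C_2\le ep\min\{b,1/\delta\}\,\frac{a^2}{a+1}\le e\Phi.$$

If $a>1$, Theorem 1 gives $\tau C_2\le8p(1+b+W)$. Given $D$, only the samples with $V_i=0$ are unknown, so also $\tau C_2\le(p\ln2)/\delta$. Since $\bar a^2/(\bar a+\bar b)\ge1/2$, the smaller of these bounds is at most $16\Phi$.

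**Achievability part.** Below, $c$ denotes positive absolute constants. If $W\ge8(1+b)$, Theorem 1 gives $\tau C_1\ge pW/2\ge c\Phi$. Otherwise $W\le8(1+\min\{b,1/\delta\})$, because $W\le R\le1/\delta$. It therefore suffices to prove
$$\tau C_1\ge c\,p\,\frac{\bar a^2}{\bar a+\bar b}\big(1+\min\{b,1/\delta\}\big).\tag{13}$$

Use an equiprobable level $x\in\{0,\bar a\}$ in a frame of length at most $3$. Keep only whether $Z$ has a rising edge in the last $k$ sampling intervals, where $k\delta\le1$. There is at most one such edge. If $\pi(x)$ is its probability, Pinsker's inequality for the posterior of $x$ bounds the mutual information below by
$$\frac{(\pi(\bar a)-\pi(0))^2}{4(\pi(\bar a)+\pi(0))}.\tag{14}$$

If $b\ge2$, send $x$ throughout the frame and take $k=\lfloor1/\delta\rfloor$. Then
$$\pi(x)=ke^{-(b+x)}\big(1-e^{-(b+x)\delta}\big),\qquad(\ln\pi)'\le-1+\frac1{b+x}\le-\frac12.$$
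Hence $\pi(0)-\pi(\bar a)\ge c\,\bar a\,\pi(0)$. Also $\pi(0)\ge c\,p\min\{b,1/\delta\}$, so (14) gives (13).

If $b<2$, take $k=\lceil1/(40\delta)\rceil$ and send $x$ only during these $k$ intervals. Then
$$\pi(x)=p\sum_{i=0}^{k-1}e^{-xi\delta}\big(1-e^{-(b+x)\delta}\big).$$
We have $b+x\le3$, $i\delta<1/40$, and $u/(e^u-1)\ge0.157$ for $0<u\le3$. So each term has logarithmic derivative at least $0.08/(b+x)$. It follows that
$$\pi(\bar a)-\pi(0)\ge0.08\,\pi(\bar a)\,\frac{\bar a}{\bar a+b}.$$
Also $\pi(\bar a)\ge c\,p(\bar a+b)$, and (14) again gives (13). ∎

## Appendix B. Proofs of the Asymptotic Results

### A. An Auxiliary Lemma

Consider $n$ consecutive gaps, numbered $1,\dots,n$. Suppose that, after a shift of the time origin, their reduced positions lie in $[\delta,F-\delta]$, where $F<1/2$. Call $(k-1+F,k]$ the *core* of gap $k$. Call $D$ *clean* if it has no point in $(0,n+2F]$ outside the cores. Let $S$ be the set of gaps whose cores contain no point of $D$.

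**Lemma 3.** If $D$ is clean, the visible edges of these gaps are exactly the edges of the gaps in $S$. Moreover, $\mathbb P(\text{clean},S=s)\to P_p(s)$ as $F\to0$.

*Proof:* An edge of gap $k$ with reduced position $y$ is visible exactly when $D$ avoids $(y+k-1-\delta,\,y+k]$ if it is falling, or $(y+k-1,\,y+k+\delta]$ if it is rising. Either interval contains core $k$, meets no other core, and lies in $(0,n+F]$. The cores are disjoint and have length $1-F$. Their complement in $(0,n+2F]$ has length $(n+2)F$. ∎

### B. Proof of Proposition 1

Here $o(1)$ is bounded by a function of $(b,n,R)$ that vanishes as $R\to\infty$. The constants in $O(\ln n)$ depend only on $b$. Put
$$\nu=dp(W+\chi_{d,n}),\qquad \epsilon=\frac1{\nu-b\ln n}.$$
Then $dp\,\epsilon R=e^{W+o(1)}$. For large $R$ we also have $2n\delta\le\epsilon$ and $\epsilon R\ge1$.

**The outline.** Group the gaps into $\lfloor K/n\rfloor$ blocks of $n$. At most $2n$ edges are left over. The list $G_0$ of the visible ones among them has entropy $O(\ln T)$.

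Let $g_j\epsilon$ be the last reduced position in block $j$, rounded down to a multiple of $\epsilon$. Put $g_0=0$ and $m_j=g_j-g_{j-1}$. Then
$$\sum_jm_j\le(T-K)/\epsilon.\tag{15}$$
For $d=2$, call a block *irregular* if the slot of one of its falling edges meets the slot of a rising edge of $U$. All other blocks are *regular*.

The outline $\mathcal K$ consists of the number of blocks, the $m_j$, and the regularity of each block. It is a function of $U$, so it is independent of $D$. The test probabilities $1/((m+1)(m+2))$ give
$$H(\mathcal K)\le\mathbb E\sum_j\big(2\ln(m_j+2)+\ln2\big)+O(\ln T).\tag{16}$$

**One block.** Condition on a value of $\mathcal K$. Let $G_j$ list the visible edges of block $j$ with their ranks in the block. Put
$$H_j=H(G_j|G_0,\dots,G_{j-1},D),\qquad F_j=(m_j+2)\epsilon,$$
and let $\bar N_j$ be the expected number of counted edges in the block. Since $D$ is independent of $U$, we have $\bar N_j\le dpn$. In an irregular block, some edge is linked with probability at least $p_\delta^2\ge p^4$, so $\bar N_j\le dpn-p^4$.

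Each edge has one of four labels: not visible, counted, or linked in one of two positions. A counted edge has at most $F_j/\delta$ possible positions. Therefore
$$H_j\le\bar N_j\ln(F_j/\delta)+dn\ln4.\tag{17}$$
The same argument applies conditionally on any value of $D$.

We improve (17) when the block is regular and $m_j\le m_*$, where $m_*$ depends only on $b$ and $n$ and is chosen below. Let $y_1\le\dots\le y_{dn}$ be the reduced positions in the block. With independent uniform variables $\omega_i$ on $[0,1]$, set
$$\xi_i=\frac{y_i-g_{j-1}\epsilon+(i-1+\omega_i)\delta}{F_j}.$$
This vector is admissible in (8), and its law does not depend on $D$. Because each $y_i$ lies on a known lattice of spacing $\delta$,
$$H(y_s)=h(\xi_s)+d|s|\ln(F_j/\delta).$$

Apply Lemma 3 with $F=F_j=o(1)$ and time origin $(j-1)n+g_{j-1}\epsilon-\delta$. If $D$ is clean, it determines $S$, and $G_j$ is determined by $y_S$. If $D$ is not clean, use the conditional form of (17). Averaging gives
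$$H_j\le\bar N_j\ln(F_j/\delta)+\sum_s\mathbb P(\text{clean},S=s)\,h(\xi_s)+o(1).$$
We have $h(\xi_s)\le0$ and $\mathbb P(\text{clean},S=s)\ge(1-o(1))P_p(s)$. Hence
$$H_j\le\bar N_j\ln(F_j/\delta)-\Delta_n+o(1).\tag{18}$$

Let $v_j=2\ln(m_j+2)+\ln2+H_j-\eta\bar N_j$, and let $\phi(m)=(dpn+2)\ln(m+2)-m$. Since $\ln(F_j/\delta)-\eta=\ln((m_j+2)\epsilon R)\ge0$, we obtain
$$v_j\le m_j+\phi(m_j)+dpn\ln(\epsilon R)+\ln2+\rho_j,$$
where we may take

- $\rho_j=dn\ln4$ for every block, by (17);
- $\rho_j=dn\ln4-p^4\ln(\epsilon R)$ for an irregular block, which tends to $-\infty$;
- $\rho_j=-\Delta_n+o(1)$ for a regular block with $m_j\le m_*$, by (18).

The function $\phi$ is bounded above by
$$\phi^*=(dpn+2)\ln\frac{dpn+2}{e}+2=dpn\ln\frac{dpn}{e}+O(\ln n).$$
Choose $m_*$ so that $\phi(m)+dn\ln4\le\phi^*-\Delta_n$ for all $m>m_*$. For large $R$, every block then satisfies $\phi(m_j)+\rho_j\le\phi^*-\Delta_n+o(1)$. By (8),
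$$v_j\le m_j+dpn\big(\chi_{d,n}+\ln(dp\,\epsilon R)\big)+O(\ln n)\le m_j+n\nu+O(\ln n).$$

**Summation.** There are at most $K/n\le T/n$ blocks. By (15), (16) and the chain rule,
$$H(G|D)-\eta\,\mathbb EN\le\nu T-b(\ln n)\,\mathbb E(T-K)+T\,\frac{O(\ln n)}n+O(\ln T).\tag{19}$$

It remains to bound $H(B|D)$. Between two consecutive gaps there are at least $\lfloor1/\delta\rfloor$ ones. Hence $\delta$ times the number of zeros of $U$ is at most $T-K+T\delta+1$. By independence of $U$ and $V$, the expected number of zeros in $B$ is at most $b\,\mathbb E(T-K)+bT\delta+b+1$. The expected length of $B$ is at most $bT+1$. Giving each zero the test probability $1/n$ yields
$$H(B|D)\le b(\ln n)\,\mathbb E(T-K)+bT\delta\ln n+2bT/n+O(\ln T).$$
Add this to (19), apply Lemma 2, and use $\delta\le1/R$. This gives $\tau C_d\le\nu+O(\ln n)/n+o(1)$. ∎

### C. Proof of Proposition 2

**Choice of input.** Given an admissible $\xi$ and a small $\sigma>0$, replace $\xi_i$ by
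$$\big(1-(2dn+1)\sigma\big)\xi_i+(2i-1+\omega_i)\sigma,$$
with independent uniform $\omega_i$ on $[0,1]$. Each $h(\xi_s)$ decreases by at most $-dn\ln(1-(2dn+1)\sigma)$. It therefore suffices to treat a fixed $\xi$ with the following two properties. Its coordinates are at distance at least $\sigma$ from each other and from $0$ and $1$. Its density is at most some $\kappa\ge1$. All marginal densities are then at most $\kappa$ as well.

Put $F=n/W$ and $\ell=\lfloor\sigma F/(3\delta)\rfloor$. The frame length is the least multiple of $\delta$ that is at least $n+F$. Round $F\xi_i$ down to the lattice of its gap, obtaining $x_i$. Request the $dn$ edges $x_i$ by pulses, and send nothing else.

For large $R$ the pulses are disjoint and lie in the intervals $(k,k+F]$, $0\le k\le n$. Call the frame a *success* if every pulse contains a photon. This event is independent of $(x,D)$. By (3), its complement has probability at most $dn\exp(-\sigma ne^W/6)=o(1/W)$. On success, the requested edges appear at reduced positions $y_i\in[\delta,F-\delta]$, with independent errors $\zeta_i$.

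**What the receiver can recover.** Let $\Theta$ equal $S$ if the frame is a success and $D$ is clean. Otherwise let $\Theta$ equal "failure" if the frame is not a success, and "unclean" if it is. Then $\Theta$ is independent of $x$. Let $G$ list the ranks and positions of the visible requested edges, and let it be empty on failure.

On success, every unit window in the frame that is free of signal photons lies in some $(k-1,k+F]$ with $1\le k\le n$. It therefore contains core $k$. If also $D$ is clean, the edges in $Z^{(d)}$ are exactly the requested edges of the gaps in $S$. Their ranks can be read from their times. So $Z^{(d)}$ determines $(G,\Theta)$ with probability $1-o(1)$.

In every case, $G$ is a sublist of the at most $2n+4$ edges in $Z^{(d)}$. Given $Z^{(d)}$, the number of possible values of $(G,\Theta)$ is thus bounded in terms of $n$. Fano's inequality gives
$$I(x;Z^{(d)})\ge I(x;G|\Theta)-o(1).\tag{20}$$

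**The clean case.** Quantization gives $H(x_s)\ge h(\xi_s)+d|s|\ln(F/\delta)$, and adding independent errors does not reduce entropy. By (5),
$$I(x;G|\Theta=s)\ge h(\xi_s)+d|s|\ln(FR).\tag{21}$$

**The unclean case.** This case has probability $O(1/W)$, but its edges carry order $W$ nats, so they must be included. Condition on it, and let $\mathcal V$ be the set of ranks of the visible edges. The law of $y$ is the same as its law given success. Hence
$$\mathbb P(\mathcal V=v,\ y_v=z)\le\mathbb P(y_v=z)\le\kappa(\delta/F)^{|v|},$$
and $H(G)\ge\mathbb E|\mathcal V|\ln(F/\delta)-\ln\kappa$.

For an edge of gap $k$, the probability that it is visible and that $D$ is not clean equals $p_\delta-\mathbb P(\text{clean},k\in S)$, whatever $x$ and $\zeta$ are. So the event $i\in\mathcal V$ remains independent of $\zeta_i$ under our conditioning. Using the geometric test law in (5) for each visible error gives $H(G|x)\le dn\ln2+\eta\,\mathbb E|\mathcal V|$. Therefore
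$$I(x;G|\Theta=\text{unclean})\ge\mathbb E\big[|\mathcal V|\,\big|\,\text{unclean}\big]\ln(FR)-\ln\kappa-dn\ln2.\tag{22}$$

**The rate.** Given success, the expected number of visible requested edges is exactly $dnp_\delta$. Also $FR=ne^W$ and $\delta W\to0$. Combining (20)–(22) with Lemma 3,
$$I(x;Z^{(d)})\ge dpn(W+\ln n)+\sum_sP_p(s)h(\xi_s)-o(1).$$
The frame length is at most $n(1+1/W)+\delta$. Thus
$$\tau C_d\ge dp(W+\ln n-1)+\frac1n\sum_sP_p(s)h(\xi_s)-o(1).$$
Optimizing over $\xi$ completes the proof. ∎

### D. Proof of Theorem 4

Under $P_p$, the expected number of pairs of successive elements of $s$ at distance $j$ is $p(n-j)^+\,\mathbb P(J=j)$.

**Lower bounds.** Let $X_i$ be the partial sums of independent unit exponentials, and take $\xi_i=X_i/X_{dn+1}$. This vector is independent of $X_{dn+1}$. Let $k_0,\dots,k_{d|s|}$ be the differences between successive retained indices, with $0$ and $dn+1$ adjoined. A change of variables gives
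$$h(\xi_s)=\sum_ih_{k_i}-h_{dn+1}-d|s|\,\mathbb E\ln X_{dn+1}.$$
Two successive groups at distance $j$ give a difference $dj-d+1$. Each retained group gives $d-1$ differences equal to $1$, and $h_1=1$. We have $h_k>0$, $h_{dn+1}=O(\ln n)$ and $\mathbb E\ln X_{dn+1}\le\ln(dn+1)$. Therefore
$$\sum_sP_p(s)h(\xi_s)\ge pn\big(d-1+\mathbb Eh_{dJ-d+1}-d\ln(dn)\big)-o(n).$$
Substitution in (8) gives both lower bounds.

**Upper bounds.** The first retained coordinate has nonpositive entropy. So $h(\xi_s)$ is at most the sum of the entropies of the successive differences of $\xi_s$. For a nonnegative variable $X$ and any $\mu>0$, we have $h(X)\le\ln\mu+\mathbb EX/\mu$.

For $d=1$, use $\mu=j/n$ for groups at distance $j$. Since $\sum_k(\xi_{k+j}-\xi_k)\le j$,
$$\sum_sP_p(s)h(\xi_s)\le pn(1+\mathbb E\ln J-\ln n)+o(n).$$

For $d=2$, let $u_*$ be the maximizer in (11), so that $1/u_*=\mathbb E[1/(J-u_*)]$. Use $\mu=u_*/n$ within a group, and $\mu=(j-u_*)/n$ between groups at distance $j$. Put $u=\mathbb E\sum_k(\xi_{2k}-\xi_{2k-1})$. Then
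$$\mathbb E\sum_k(\xi_{2(k+j)-1}-\xi_{2k})\le j(1-u)+(j-1)u=j-u.$$
The terms $\mathbb EX/\mu$ total at most
$$pn\Big(\frac u{u_*}+\mathbb E\frac{J-u}{J-u_*}\Big)=2pn.$$
The terms $\ln\mu$ total $pn\big(\mathbb E\ln(u_*(J-u_*))-2\ln n\big)+o(n)$. Substitution in (8) gives the upper bounds. ∎

## Appendix C. Proof of the Result on Feedback

### A. An Inequality for One Cluster

A *cluster* is a maximal interval on which the waveform $Z(t)$ equals one.

**Lemma 4.** Let a cluster start with a photon at $t_0=0$. Let further photons arrive from the background and at fixed times $0<t_1<\dots<t_k$, with no two of the $t_i$ exactly one unit apart. Let $L$ be the length of the cluster, and let $\theta$ indicate that its last photon is one of $t_0,\dots,t_k$. Then
$$1+\mathbb E\theta\le\beta\,\mathbb EL.$$

*Proof:* For $b=0$ this follows from $L\ge1$. Let $b>0$, and let $\Psi(t)=\mathbb P(L>t)$ in the case $k=0$. In that case $L$ has an atom $p$ at $1$ and density $bp\,\Psi(t-1)$ for $t>1$. Hence
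$$\Psi(t+1)=bp\int_t^\infty\Psi\quad(t\ge0),\qquad \int_0^\infty\Psi=\frac{e^b-1}b=\frac{1+p}\beta.\tag{23}$$

For $t\ge1$, condition on the age $\alpha$ of the last photon before $t$. Chebyshev's integral inequality for oppositely ordered functions gives
$$\Psi(t)=\int_0^1be^{-b\alpha}\Psi(t-\alpha)\,d\alpha\le(1-p)\int_{t-1}^t\Psi=\frac{1-p}{bp}\big(\Psi(t)-\Psi(t+1)\big).$$
Since $b\coth(b/2)\ge2$, we have $bp/(1-p)\ge2p/(1+p)$. Thus $\Psi(t+1)\le\frac{1-p}{1+p}\Psi(t)$. By (23), this says that $\beta\int_t^\infty\Psi\le\Psi(t)$ for $t\ge1$. Consequently, for every $g\in(0,\infty]$,
$$1-\Psi(g)+p\,\mathbf 1\{g>1\}\le\beta\int_0^g\Psi,\tag{24}$$
the left side being zero for $g<1$.

For general $k$, put $g_i=t_{i+1}-t_i$, $g_k=\infty$ and $\rho_i=\mathbb P(L>t_i)$. The cluster starts afresh at each $t_i$ that it reaches. Therefore
$$1=\sum_i\rho_i(1-\Psi(g_i)),\qquad \mathbb E\theta=\sum_i\rho_i\,p\,\mathbf 1\{g_i>1\},\qquad \mathbb EL=\sum_i\rho_i\int_0^{g_i}\Psi.$$
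Summing (24) with weights $\rho_i$ proves the lemma. ∎

### B. Converse Part of Theorem 5

Assume $R\ge1$. Extend a code of duration $T$ by sending peak power after each zero sample and nothing after each one. Stop at the first falling edge of the sampled output after $T$, at time $T^*$. Then $\mathbb ET^*=T+O(\ln T)$.

Describe the stopped output by its run lengths. The initial run costs $O(\ln T)$. For later runs of zeros, use the test law
$$Q(j)=(1-e^{-\delta})e^{-\delta(j-1)}\ge\tfrac\delta2e^{-j\delta}.$$
For runs of ones, use $Q/2$, with additional mass $1/4$ on each of the at most two lengths satisfying $|j\delta-1|<\delta$. Up to $O(\ln T)$, the information about the message is at most the expected sum of the divergences of the run lengths from these laws. Each divergence is conditional on the message and on the output through the first sample of the run.

A run of zeros can have length $j$ only if a photon arrives in one specified future slot. By (3), this has probability at most $(eR+b)\delta$. Its divergence is therefore at most $\ln R+O(1)$ plus its expected duration.

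A run of ones whose length $j$ is not exceptional has $j\delta\ge1+\delta$, so its last photon also lies in a specified future slot. Split the probability of $j$ as $P_{\rm s}(j)+P_{\rm b}(j)$, according to whether this photon comes from the signal or the background. Then $P_{\rm s}(j)\le eR\delta$ and $P_{\rm b}(j)\le b\delta$. By the log-sum inequality, the divergence is at most
$$\mathbb P(\text{the last photon is a signal photon})\,\ln R+O(1)$$
plus the expected duration. The $O(1)$ terms depend only on $b$.

There are at most $2T+6$ runs. Let $N_0$ count the runs of zeros other than the initial run. Let $N_{\rm s}$ count the runs of ones, other than the initial run, that end with a signal photon. The information is at most
$$\mathbb E(N_0+N_{\rm s})\ln R+O(1)\,T+O(\ln T).\tag{25}$$

Each run counted by $N_0$ is followed by a run of ones. Distinct runs of ones end with distinct clusters. So $N_0+N_{\rm s}$ is at most the sum of $1+\theta$ over the clusters starting in $(0,T^*)$, where $\theta$ indicates that the last photon of the cluster is a signal photon or is its first photon.

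During a cluster every sample equals one. The transmitted waveform during the cluster is thus fixed by the message and the past at its start. Continue that waveform as if all later samples were ones. It generates finitely many signal photons, independently of the future background. Conditioning on them, Lemma 4 applies.

Whether a cluster starts before $T^*$ is known at its start, and all such clusters end by $T^*$. Summing over them gives $\mathbb E(N_0+N_{\rm s})\le\beta\,\mathbb ET^*$. Then (25) and Fano's inequality give $\tau C_{\rm FB}\le\beta\ln R+O(1)$.

### C. Achievability Part of Theorem 5

Let $w$ be the least multiple of $\delta$ that is at least $(\ln R)/R$. Put $M=\lfloor R/\ln^2R\rfloor$ and $F=(2M+2)w$. By (3), $F=O(1/\ln R)$.

A cycle starts at a zero sample, taken as time $0$. Choose $x_1,x_2$ independently and uniformly in $\{1,\dots,M\}$, and send peak power on $(x_1w,(M+1+x_2)w]$. The cycle ends at the first zero sample after time $F$. After a zero sample, earlier photons have no further effect. The cycles are therefore independent uses of a memoryless channel.

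A lit interval of length $w$ is empty with probability at most $1/R$. Hence the first rising edge identifies $x_1$ with probability at least $1-bF-1/R$. With probability at least $pe^{-bF}-1/R$, there is no background photon in $(0,1+F]$ and the last lit interval of length $w$ contains a photon. The end of the cycle then determines $x_2$ up to two values. By Fano's inequality, the information per cycle is at least
$$\big(1+p-O(1/\ln R)\big)\ln M-O(1)=(1+p)\ln R-O(\ln\ln R).$$

The cycle ends no later than the completion of the first background-free interval of length $1+\delta$ after $F$. By (23) and scaling, its mean duration is at most
$$F+\frac{e^{b(1+\delta)}-1}{b}=\frac{1+p}\beta+O(1/\ln R),$$
where the fraction on the left is read as $1+\delta$ if $b=0$.

Use a random code over many cycles, and declare an error if its total duration exceeds the mean by a fixed small fraction. The coding theorem and the law of large numbers give $\tau C_{\rm FB}\ge\beta\ln R-O(\ln\ln R)$. This proves (12), and the limit of $C_{\rm FB}/C_2$ follows from Theorem 1. ∎
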